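# A short proof for prespecified-time observer-based distributed control of battery energy storage systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Yang, Liang, Wang and Liu on state-of-charge (SoC) balancing and power tracking for heterogeneous battery energy storage systems (BESSs) on a connected undirected graph. One variation-of-constants formula shows that both observer errors vanish at the prespecified time, whatever the sign gains are. The theorem follows as stated, with its original gains, but no trajectory meets its infinite-horizon hypotheses. The proof is therefore also carried out on the actual operating interval. Under the original assumptions on the demand and the power observer, tracking is exact from the prespecified time onward if and only if the second sign gain satisfies an explicit condition. The SoC differences then shrink in proportion to the average unit state. The original gain meets this condition when no unit state exceeds three times the average, and an example shows that it can fail otherwise.

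## I. Introduction

A BESS in a microgrid has to deliver a requested total power while keeping the SoC of its units balanced. The units differ in capacity and initial charge, so the load cannot simply be divided equally. In distributed control, each unit determines its share from its own state and the messages of its neighbors.

Xing et al. [2] allocated power in proportion to the energy that each unit can still deliver or absorb. This rule needs two network-wide averages. Meng, Lin and Shamash [3] supplied them by asymptotic and finite-time estimators, in the line of dynamic average consensus [4]. Later work treats privacy [5], and droop control with simultaneous depletion of the units [6]. Yang, Liang, Wang and Liu [1] added to the estimators a gain that diverges at a time $t_b$ chosen by the user. Their main theorem states that the resulting controller achieves balancing and tracking. Its proof derives a separate Lyapunov decay rate for each observer, assumes without proof a bound on the unit powers, and refers to [2] for the balancing step.

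The proof in this paper separates reaching zero error from keeping it. Before $t_b$, the sign terms and the battery dynamics are only integrable forcing terms of a linear equation, so a single formula handles both observers. After $t_b$, the errors start from zero and Gronwall's inequality keeps them there. Neither step needs a decay rate or an a priori bound on the unit powers. The results are as follows.

1. The theorem of [1] is proved with its stated hypotheses and gains. On the infinite horizon used there it is vacuous, because a finite store cannot serve a persistent demand forever.
2. Tracking and balancing are proved on the operating interval, under a gain condition that is necessary and sufficient for exact tracking. This covers every case in which the gain of [1] gives exact tracking from $t_b$ onward. That gain does not always do so.

Several ingredients are known. The observers and the two quadratic forms in Lemma 2 are those of [1]. That a diverging gain rejects persistent disturbances is a principle of prescribed-time control [7], and it appears for observers in [8]. The gain condition is an instance of the equivalent-control condition for sliding modes [9]. No result of [1]–[9] is used in the proofs.

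Section II sets up the model, Section III contains the proof, Section IV gives two examples, and Section V concludes.

## II. Preliminaries and System Description

### A. Preliminaries

Let $\mathbf 1\in\mathbb R^N$, $N\ge2$, be the vector of ones, and let $\|\cdot\|$ be the Euclidean norm. The Laplacian $L$ of a connected undirected graph is symmetric and positive semidefinite. Its kernel is $\mathbb R\mathbf 1$, its range is $\mathbf 1^\perp$, and its least positive eigenvalue is denoted by $\lambda_2$.

The function $\operatorname{sign}$ acts componentwise, and $\operatorname{sign}(0)$ may be any value in $[-1,1]$. Thus $y^T\operatorname{sign}(y)=\|y\|_1$. Relations involving derivatives or unit powers are understood almost everywhere.

### B. System description

Unit $i$ has capacity $C_i>0$, constant voltage $V_i>0$, output power $p_i$ and SoC $s_i$, with

$$\dot s_i=-\frac{p_i}{C_iV_i}.\tag{1}$$

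Let $p^*$ be the total desired power. In discharging mode ($p^*>0$), set $x_i=C_iV_is_i$ and $\mu=1$. In charging mode ($p^*<0$), set $x_i=C_iV_i(1-s_i)$ and $\mu=-1$. In both modes,

$$\dot x=-\mu p.\tag{2}$$

Write $x_a=\mathbf 1^Tx/N$ and $p_a=p^*/N$. The assumptions and the problem are those of [1].

**Assumption 1.** There are constants $a_1,a_2>0$ with $a_1\le x_i(t)\le a_2$ for all $i$ and $t$.

**Assumption 2.** There are constants $\underline P,\bar P,\epsilon>0$ with $\underline P\le|p^*|\le\bar P$ and $|\dot p^*|\le\epsilon$.

**Assumption 3.** The communication graph is undirected and connected.

**Assumption 4.** Some unit knows $p^*$.

Let $B=\operatorname{diag}(b_i)$, where $b_i=1$ if unit $i$ knows $p^*$ and $b_i=0$ otherwise. Then $H=L+B$ is positive definite, since $y^THy=0$ forces $y$ to be constant and to have a zero entry.

**Problem 1.** For any given $\varepsilon_{soc},\varepsilon_{power}\ge0$, achieve

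$$\lim_{t\to\infty}|s_i-s_j|\le\varepsilon_{soc}\ \text{ for all } i,j,\qquad \lim_{t\to\infty}|\mathbf 1^Tp-p^*|\le\varepsilon_{power}.$$

## III. Power Control Based on Prespecified-Time Observers

The allocation of [2] is

$$p^\circ=\frac{p_a}{x_a}\,x.\tag{3}$$

In [1], the averages $p_a$ and $x_a$ are estimated by

$$\dot{\hat p}=-\alpha\operatorname{sign}(v)-kv,\qquad v=L\hat p+B(\hat p-p_a\mathbf 1),\tag{4}$$

$$\dot q=-\beta\operatorname{sign}(L\hat x)-kL\hat x,\qquad \hat x=Lq+x.\tag{5}$$

Here $\alpha,\beta\ge0$ and $\psi,r>0$, with $k(t)=\psi r/(t_b-t)$ on $[t_0,t_b)$ and $k(t)=\psi r/(t_b-t_0)$ afterwards. The constant $t_a$ in the second observer of [1] is read as $t_b-t_0$; any positive value gives the same proof. The gains prescribed in [1] are

$$\alpha\ge\frac{\epsilon}{N},\qquad \beta\ge\beta_0:=\frac{\bar P}{\sqrt N\,\lambda_2}.$$

Each unit applies (3) with its own estimates, that is,

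$$\hat x_i\,p_i=x_i\,\hat p_i.\tag{6}$$

A *trajectory* on $[t_0,T)$, where $t_b<T\le\infty$, is a solution of (2) and (4)–(6), with arbitrary initial values, such that:

- every $x_i$ is positive, and $p$ is locally integrable on $[t_0,T)$, as the model requires;
- $\hat p$ and $q$ are locally absolutely continuous on $[t_0,t_b)$ and on $[t_b,T)$;
- at $t_b$, the estimates $\hat p$ and $\hat x$ take their left limits, which exist by Lemma 1.

This includes every Filippov solution with positive $x_i$ along which $x_i\hat p_i/\hat x_i$ is defined. As in [1], the results are statements about trajectories. It is not claimed that this quotient stays defined for every initial value.

Put $e=\hat p-p_a\mathbf 1$ and $z=\hat x-x_a\mathbf 1$. Then $v=He$, $L\hat x=Lz$ and $\mathbf 1^Tz=0$, so

$$\dot e=-kHe-\alpha\operatorname{sign}(He)-\dot p_a\mathbf 1,\tag{7}$$

$$\dot z=-kL^2z-\beta L\operatorname{sign}(Lz)+\dot x-\dot x_a\mathbf 1.\tag{8}$$

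**Lemma 1.** *Under Assumptions 2–4, for all $\alpha,\beta\ge0$, both $e(t)$ and $z(t)$ tend to $0$ as $t\uparrow t_b$.*

*Proof.* Each of (7) and (8) has the form $\dot y=-kMy+f$. Here $M$ is $H$ or $L^2$, the vector $y$ lies in the range of $M$, and $f$ is integrable on $[t_0,t_b]$. The matrix $\Phi(t,s)=\exp(-M\int_s^tk)$ has norm at most $1$ for $s\le t<t_b$, so variation of constants gives

$$\|y(t)\|\le\|\Phi(t,s)y(s)\|+\int_s^t\|f\|.\tag{9}$$

Since $\int_s^{t_b}k=\infty$ and $M$ is positive definite on its range, the first term tends to $0$ as $t\uparrow t_b$. Hence $\limsup_{t\uparrow t_b}\|y(t)\|\le\int_s^{t_b}\|f\|$. Now let $s\uparrow t_b$. ∎

After $t_b$, the sign term in (8) has to cancel the uneven part of the allocation. The condition for this is:

$$\text{for a.e. } t\in[t_b,T)\text{ there is } u \text{ with }\ Lu=p^\circ(t)-p_a(t)\mathbf 1,\quad \|u\|_\infty\le\beta.\tag{G}$$

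**Lemma 2.** *Under Assumptions 2–4 and $\alpha\ge\epsilon/N$, one has $e=0$ on $[t_b,T)$. If (G) holds, then also $z=0$ on $[t_b,T)$.*

*Proof.* By Lemma 1, $e(t_b)=z(t_b)=0$. By (7),

$$\tfrac12\tfrac{d}{dt}\,e^THe\le(|\dot p_a|-\alpha)\|He\|_1\le0,$$

so $e=0$ on $[t_b,T)$. The law (6) then reads $(x_a+z_i)p_i=x_ip_a$, or

$$p_i=p_i^\circ-\frac{z_ip_i}{x_a}.\tag{10}$$

Also, (2), (8) and $\mathbf 1^Tz=0$ give

$$\tfrac12\tfrac{d}{dt}\|z\|^2\le-\beta\|Lz\|_1-\mu z^Tp.\tag{11}$$

Under (G), $|z^Tp^\circ|=|(Lz)^Tu|\le\beta\|Lz\|_1$. Substituting (10) in (11) therefore yields

$$\tfrac12\tfrac{d}{dt}\|z\|^2\le\frac{\|p\|_\infty}{x_a}\|z\|^2.$$

The coefficient is locally integrable, so $z=0$ by Gronwall's inequality. ∎

**Theorem 1.** *Suppose that Assumptions 2–4 hold, $\alpha\ge\epsilon/N$ and $\beta\ge0$. Consider any trajectory on $[t_0,T)$.*

*1) If (G) holds, then both estimates are exact on $[t_b,T)$, and on that interval*

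$$\mathbf 1^Tp=p^*,\qquad s_i(t)-s_j(t)=\rho(t)\,\big(s_i(t_b)-s_j(t_b)\big),\tag{12}$$

*where*

$$\rho(t)=1-\frac{1}{Nx_a(t_b)}\int_{t_b}^t|p^*|$$

*decreases to $0$ at a finite depletion time $T_*\ge T$. Condition (G) holds if $x_i\le\Gamma x_a$ on $[t_b,T)$ for all $i$, and*

$$\beta\ge\sqrt{(\Gamma-1)/2}\;\beta_0.\tag{13}$$

*One may always take $\Gamma=N$, and $\beta\ge\beta_0$ suffices if $\Gamma\le3$.*

*2) Conversely, if $\mathbf 1^Tp=p^*$ on $[t_b,T)$, then (G) holds.*

*3) If Assumption 1 holds along the trajectory, then $T<\infty$. Consequently [1, Theorem 1] holds as stated, although vacuously: under Assumptions 1–4, with $\alpha\ge\epsilon/N$ and $\beta\ge\beta_0$, every trajectory on $[t_0,\infty)$ satisfies both limits in Problem 1.*

*Proof.* 1) Lemma 2 and (10) give $p=p^\circ$, so $\mathbf 1^Tp=p^*$. By (2), $\dot x=-|p_a|x/x_a$ and $\dot x_a=-|p_a|$. Hence $x/x_a$ is constant and $x(t)=\rho(t)x(t_b)$. Since $x_i/(C_iV_i)$ is $s_i$ or $1-s_i$, (12) follows. The time $T_*$ is finite because $|p^*|\ge\underline P$, and $T\le T_*$ because $x_i>0$.

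To check (13), note that

$$\|x-x_a\mathbf 1\|^2=\sum_ix_i^2-Nx_a^2\le N(\Gamma-1)x_a^2.$$

So the solution $u_0\perp\mathbf 1$ of $Lu_0=(p_a/x_a)(x-x_a\mathbf 1)$ satisfies $\|u_0\|\le\sqrt{\Gamma-1}\,\beta_0$. Subtract from every entry of $u_0$ the midpoint of its largest and smallest entries. This gives a solution $u$ with $\|u\|_\infty\le\|u_0\|/\sqrt2\le\beta$.

2) Relations (10) and (11) do not depend on (G). Summing (10) over $i$ gives $z^Tp=x_a(p^*-\mathbf 1^Tp)=0$. Then (11) forces $z=0$, and so $p=p^\circ$. Now (8) reads $0=-\beta L\sigma-\mu(p^\circ-p_a\mathbf 1)$ for some $\sigma\in[-1,1]^N$. This is (G) with $u=-\mu\beta\sigma$.

3) On $[t_b,T)$, (5) gives $(L\hat x)^T\dot q\le0$, while (6) and $e=0$ give $\hat x^Tp=x_ap^*$. Therefore

$$\tfrac12\tfrac{d}{dt}\|\hat x\|^2=(L\hat x)^T\dot q-\mu\,\hat x^Tp\le-x_a|p^*|\le-a_1\underline P.$$

A nonnegative function can satisfy this only on a finite interval. ∎

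**Remark 1.** Part 1 is not vacuous. If the estimates are exact at some time, and (13) holds with $x_i\le\Gamma x_a$ at that time, then

$$p=p^\circ,\qquad \hat p=p_a\mathbf 1,\qquad \dot q=\mu u$$

solve the closed loop until depletion, because $x/x_a$ stays constant. By (12), both limits in Problem 1 are then zero when taken as $t\uparrow T_*$, and every positive SoC accuracy is reached before $T_*$. If operation must stop at a floor $a_1>0$, (12) gives the accuracy attained at that moment.

**Remark 2.** Lemma 1 does not use (6). Before $t_b$, the units may apply any integrable power that keeps every $x_i$ positive. In particular, the denominator may be replaced there by $\max\{a_1/2,\hat x_i\}$, as in [5].

**Remark 3.** The gain $\beta_0$ comes from the bound $\|\dot x\|_\infty\le\bar P/N$ used in [1, (21)]. Under (3), this bound fails whenever $|p^*|=\bar P$ and the $x_i$ are not all equal. Whenever it does hold on $[t_b,T)$, one has $|z^Tp|\le\|z\|\bar P/\sqrt N\le\beta_0\|Lz\|_1$. For $\beta\ge\beta_0$, (11) then gives $z=0$, so (G) and (12) hold. Theorem 1 therefore covers all cases in which that bound is valid.

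## IV. Analytical Examples

**Example 1.** Take the six identical units of [1, Example 1], with initial SoC $(0.95,0.86,0.83,0.93,0.97,0.88)$. Let Assumptions 2–4 hold, let $\alpha\ge\epsilon/6$, start the observers at the exact averages, and choose $t_b$ before depletion. The largest ratio $x_i/x_a$ is below $1.08$ in discharging mode and below $1.76$ in charging mode. By Remark 1, the gain $\beta_0$ gives a trajectory that tracks $p^*$ exactly, and whose SoC differences tend to zero at depletion.

**Example 2.** The gain $\beta_0$ is not sufficient in general. Take the complete graph with $N=9$, and let $B=I$, $p^*\equiv\bar P$, $\alpha\ge\epsilon/9$ and $\beta=\beta_0=\bar P/27$. If $\|u\|_\infty\le\beta_0$, then

$$(Lu)_1-(Lu)_2=9(u_1-u_2)\le\tfrac23\bar P.$$

So (G) requires $(x_1-x_2)/\mathbf 1^Tx\le2/3$.

Start from $x(t_0)=c\,(28,1,\dots,1)^T$ with exact estimates, and keep $\hat p\equiv p_a\mathbf 1$. Initially the ratio above is $3/4$, and $x_i\le7\hat x_i$. As long as $0<x_i<9\hat x_i$, one has $|p_i|\le\bar P$, so $\dot x$ and the forcing term in (8) are bounded independently of $c$. By (9), which also holds after $t_b$, both $z$ and $x-x(t_0)$ are then bounded on $[t_0,t_b+1]$ independently of $c$. For large $c$, the inequalities $0<x_i<9\hat x_i$ therefore persist, and the ratio stays above $2/3$.

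A differential equation with a measurable, locally bounded right-hand side has a Filippov solution through each initial point, and this solution continues until it leaves every compact subset of the domain [10, §7]. Apply this on $[t_0,t_b)$, and again from the limit values at $t_b$. The result is a trajectory on $[t_0,t_b+1)$ that satisfies Assumptions 1–4 on that interval and violates (G) at every time after $t_b$. By part 2 of Theorem 1, exact tracking fails on every interval $[t_b,t_b+\delta)$ with $0<\delta\le1$.

## V. Conclusions

The main theorem of [1] has been proved from one variation-of-constants estimate and elementary differential inequalities. Its infinite-horizon form is true but vacuous. On the operating interval, under Assumptions 2–4 and $\alpha\ge\epsilon/N$, exact tracking from the prespecified time onward is equivalent to (G), and the SoC differences are then given by (12). The original gain suffices when no unit state exceeds three times the average, and the gain $\sqrt{(N-1)/2}\,\beta_0$ always suffices.
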